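# Limits of Approximate Duality between Covering and Packing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng, Ibaraki and Nagamochi proved that, for a $\{0,1\}$-matrix with unit weights, total balancedness passes from the covering game to the packing game. We determine how much survives when every covering subgame has only a $\rho$-approximate core. For fixed $\rho$ and $n$ packing players, the worst approximation factor in the packing game is $\Theta(\sqrt n)$ if $\rho\ge 4/3$, and $\Theta(n^{1/3}/\log^{2/3}n)$ if $6/5\le\rho<4/3$. If $\rho=1+\varepsilon$ with $0<\varepsilon<1/5$, it lies between $n^{\varepsilon}$ and $n^{14\varepsilon}$ for large $n$.

## 1 Introduction

Many cooperative games arising from combinatorial optimization have an empty core. A common remedy, studied by Faigle and Kern [9] among others, is to keep the constraints of all coalitions and to balance the budget only up to a factor. It is then natural to ask which structural theorems about cores remain approximately true.

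Deng, Ibaraki and Nagamochi [7] considered the unit-weight packing and covering games of a $\{0,1\}$-matrix and found two implications between them. A totally balanced packing game forces the covering game to have a nonempty core [7, Theorem 3]. A totally balanced covering game forces the packing game to be totally balanced [7, Theorem 4]. The second implication is closely related to Lovász's theorem on normal hypergraphs [13]. Schrijver and Seymour [17] showed that its analogue for solutions with a prescribed denominator can fail. Aharoni, Erdős and Linial [1] proved that the packing integrality gap of any matrix with $n$ columns is at most $\sqrt n$.

In this paper we weaken the hypothesis of [7, Theorem 4] by a factor $\rho$ and bound the loss in its conclusion from both sides (Theorem 1). The loss is polynomial in $n$ for every $\rho>1$, so the theorem has no constant-factor version. The exponent, however, is of order exactly $\rho-1$ near $\rho=1$. It jumps to $1/3$ at $\rho=6/5$ and to $1/2$ at $\rho=4/3$, and for $\rho\ge6/5$ we find the loss up to a constant factor. In contrast, [7, Theorem 3] fails as badly as possible under any such weakening (Theorem 4).

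The lower bounds come from classical Ramsey graphs. The main work is to show that arbitrary matrices cannot behave much worse. Our hypothesis excludes no submatrix, since adding a column of ones makes any covering game totally balanced. It does exclude short odd holes from the intersection graph of the rows. We prove that a graph on $q$ vertices with bounded clique number and no odd hole of length at most $4t+1$ has a stable set of size $q^{1-3/t-o(1)}$ (Theorem 2). The exponent does not depend on the clique number, which is essential for the application.

Bounds of this form are classical when all short odd cycles, including triangles, are forbidden; see Erdős, et al. [8] and Kierstead, et al. [10]. Scott and Seymour [18] bounded the chromatic number in terms of the clique number when odd holes of all lengths are forbidden, and Chen, et al. [3] recently improved their bound. Nguyen, Scott and Seymour [16] found nearly linear stable sets when induced subdivisions of a fixed clique are forbidden. These results do not apply here, because our graphs may contain both triangles and long odd holes.

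Sections 2 and 3 state the main theorem and translate its hypothesis. Sections 4 and 5 prove the upper bounds, and Section 6 gives the examples.

## 2 Approximately Balanced Packing and Covering Games

Let $A$ be a $\{0,1\}$-matrix with row set $M$, column set $N$, and no zero row. Put $S_i=\{j\mid A_{ij}=1\}$ and $T_j=\{i\mid A_{ij}=1\}$. Rows $i$ and $i'$ *meet* if $S_i\cap S_{i'}\ne\emptyset$. For $T\subseteq M$ we use three quantities.

1. $\tau(T)$ is the least number of sets $T_j$ covering $T$.
2. $\nu(T)$ is the largest number of rows in $T$ no two of which meet.
3. $\tau^*(T)$ is the common value of the dual linear programs
$$\min\{x(N)\mid x\ge0,\ x(S_i)\ge1\ (i\in T)\},\qquad \max\{y(T)\mid y\ge0,\ y(T\cap T_j)\le1\ (j\in N)\}.$$

The *covering game* has player set $M$, and a coalition $T$ has cost $\tau(T)$. The *packing game* has player set $N$, and a coalition $S$ has value $\nu(M_S)$, where $M_S=\{i\mid S_i\subseteq S\}$. These are $Game(1_n,A,\min)$ and $Game(1_m,A,\max)$ in [7].

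Let $\rho\ge1$. The *$\rho$-approximate core* of the covering subgame on $T$ consists of the vectors $w\ge0$ with $w(T')\le\tau(T')$ for all $T'\subseteq T$ and $w(T)\ge\tau(T)/\rho$. That of the packing subgame on $S$ consists of the vectors $z\ge0$ with $z(S')\ge\nu(M_{S'})$ for all $S'\subseteq S$ and $z(S)\le\rho\,\nu(M_S)$.

As in [7, Lemmas 1 and 2], the coalition constraints reduce to $w(T\cap T_j)\le1$ for $j\in N$, and to $z(S_i)\ge1$ for $i\in M_S$. The other constraints follow by summing over an optimal cover or packing. Hence the least factors for which all subgames have nonempty approximate cores are
$$\mathrm{cov}(A)=\max_{T\ne\emptyset}\frac{\tau(T)}{\tau^*(T)},\qquad \mathrm{pack}(A)=\max_{S:\,M_S\ne\emptyset}\frac{\tau^*(M_S)}{\nu(M_S)}.$$

Let $g_\rho(n)$ be the maximum of $\mathrm{pack}(A)$ over all matrices with at most $n$ columns and $\mathrm{cov}(A)\le\rho$. The number of rows is unrestricted. In this notation, [7, Theorem 4] says that $g_1(n)=1$.

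**Theorem 1** *Fix $\rho>1$ and let $n\to\infty$.*

1. *If $\rho\ge4/3$, then $g_\rho(n)=\Theta(n^{1/2})$.*
2. *If $6/5\le\rho<4/3$, then $g_\rho(n)=\Theta(n^{1/3}/\log^{2/3}n)$.*
3. *If $\rho=1+\varepsilon<6/5$, then $g_\rho(n)=O(n^{7/22})$, and $n^{\varepsilon}\le g_\rho(n)\le n^{14\varepsilon}$ for all sufficiently large $n$.*

Since $7/22<1/3$, neither of the first two ranges can be enlarged.

## 3 Properties of the Row Graph

The *row graph* of $A$ has vertex set $M$, with two distinct rows adjacent when they meet. We call $A$ *Helly* if every clique of the row graph is contained in some $T_j$. A *hole* is an induced cycle of length at least four. We write $\alpha$ and $\omega$ for the stability and clique numbers.

**Lemma 1** *If $\mathrm{cov}(A)<4/3$, then $A$ is Helly. If the row graph has an odd hole of length $\ell$, then $\mathrm{cov}(A)\ge1+1/\ell$.*

**Proof:** Suppose that $T$ is a minimal clique contained in no $T_j$. Then $|T|\ge3$ and $\tau(T)\ge2$. For each $i\in T$, give weight $1/(|T|-1)$ to a column covering $T-\{i\}$. This shows that $\tau^*(T)\le|T|/(|T|-1)\le3/2$, so $\mathrm{cov}(A)\ge4/3$.

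Now let $T$ induce an odd hole of length $\ell$. A column covers at most two rows of $T$, so $\tau(T)\ge(\ell+1)/2$. Weight $1/2$ on one column for each edge of the hole gives $\tau^*(T)\le\ell/2$. □

Let $A$ have at most $n$ columns. Fix a nonempty $T\subseteq M$, and write $K=\tau^*(T)$ and $\nu=\nu(T)$. Note that $K\le n$. Take an optimal fractional packing $y$ of $T$, and draw rows independently, choosing $i\in T$ with probability $y_i/K$.

For $s$ draws, let $G_s$ be the graph on $\{1,\dots,s\}$ in which two indices are adjacent if their rows meet. Equal rows meet, so $\alpha(G_s)\le\nu$. Two indices with the same row are adjacent and have the same other neighbors, so they cannot lie on a common hole. Thus every hole of $G_s$ gives a hole of the same length in the row graph.

Let $c_k$ be the probability that $G_k$ is complete, with $c_0=c_1=1$.

**Lemma 2** *We have $c_2\ge1/\nu$, $c_3\ge c_2^2/\nu$ and $c_4\ge\nu^{-6}$. Moreover $c_2\le nK^{-2}$, and if $A$ is Helly then $c_k\le nK^{-k}$ for all $k$.*

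**Proof:** We use the Motzkin–Straus theorem [15] in the following form. If nonnegative vertex weights $p_i$ on a graph have sum $w$, then the sum of $p_ip_{i'}$ over ordered pairs of equal or adjacent vertices is at least $w^2/\alpha$.

Condition on $k$ draws that pairwise meet, and let $w$ be the probability that a further draw meets all of them. Two further draws complete a clique with probability at least $w^2/\nu$. The conditional mean of $w$ is $c_{k+1}/c_k$, so convexity gives $c_{k+2}\ge c_{k+1}^2/(\nu c_k)$. The cases $k=0,1,2$ yield the first two bounds and $c_4\ge c_2^3/\nu^3\ge\nu^{-6}$.

For the upper bounds, $k$ draws all lie in a given $T_j$ with probability at most $K^{-k}$. Sum this over $j$. □

## 4 Stable Sets in Graphs without Short Odd Holes

**Theorem 2** *Let $t,r\ge1$ be integers. Let $G$ be a graph on $q\ge1$ vertices with $\omega(G)\le r$ and no odd hole of length at most $4t+1$. Then*
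$$\alpha(G)\ge\frac{q^{1-3/t}}{\Lambda^{r-1}},\qquad\text{where }\Lambda=(t+1)(2t+1)\bigl(8r\log_2(2q)\bigr)^t .$$

We fix $G,q,r,t$ throughout this section. For a graph $H$, let $|H|$ be its number of vertices and $D(H)$ its maximum degree plus one. Let $\Gamma_H[I]$ consist of $I$ and all its neighbors in $H$.

The proof grows two balls, the second inside a level of the first. We borrow ball growing from [8, 10]. From [18] we take levellings and the comparison of path parities above and below a level. Induction on both clique number and degree also appears in [16]. The first two lemmas are standard.

**Lemma 3** *Let $H$ be any graph. If every nonempty induced subgraph $H'$ of $H$ has a nonempty stable set $I$ with $|\Gamma_{H'}[I]|\le\lambda|I|$, then $\alpha(H)\ge|H|/\lambda$.*

**Proof:** Choose such a set $I$, delete $\Gamma[I]$, and repeat. The union of the chosen sets is stable. □

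**Lemma 4** *Let $v$ have maximum degree in a graph $H$ with $|H|\le h$. For some $1\le i\le t$, the ball $B$ of radius $i$ around $v$ satisfies $|\Gamma_H[B]|\le(h/D(H))^{1/t}|B|$.*

**Proof:** Let $B_i$ be the ball of radius $i$. The $t$ ratios $|B_{i+1}|/|B_i|$, $1\le i\le t$, have product $|B_{t+1}|/|B_1|\le h/D(H)$. □

A *tree levelling* is a sequence $W_0,\dots,W_j$ of disjoint vertex sets with the following properties.

1. $|W_0|=1$.
2. For $i\ge1$, each vertex of $W_i$ has exactly one neighbor in $W_{i-1}$, called its *parent*.
3. No edge joins $W_i$ and $W_{i'}$ when $|i-i'|\ge2$.

Edges inside a level are unrestricted. A vertex counts as its own ancestor and descendant. The next lemma applies, level by level, the random sampling known from the unique coverage problem [6].

**Lemma 5** *Let $L_0,\dots,L_j$ be nonempty distance levels from a vertex in an induced subgraph of $G$. There is a tree levelling with $W_i\subseteq L_i$ for all $i$ and $|W_j|\ge|L_j|/u^j$, where $u=8\log_2(2q)$.*

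**Proof:** Start with $W_j=L_j$. Suppose that $W_i,\dots,W_j$ have been chosen, where $i\ge1$, with unique parents between consecutive levels. Weight each vertex of $W_i$ by its number of descendants in $W_j$.

Choose $k$ uniformly from $\{1,\dots,\lfloor\log_2q\rfloor+1\}$. Put each vertex of $L_{i-1}$ into $W_{i-1}$ independently with probability $p=2^{-k}$. Consider a vertex of $W_i$ with $d\ge1$ neighbors in $L_{i-1}$. One value of $k$ has $1/2\le dp<1$, and for this value exactly one neighbor is selected with probability
$$dp(1-p)^{d-1}\ge\tfrac12(1-p)^{1/p}\ge\tfrac18 .$$

Hence, for some choice of $W_{i-1}$, the vertices with exactly one selected neighbor carry at least a $1/u$ fraction of the weight. Discard the other vertices of $W_i$ together with their descendants, and continue upward. At the end $W_j\neq\emptyset$, so $W_0=L_0$. □

The following lemma is the main step, and the only place in this section where holes are used.

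**Lemma 6** *Let $W_0,\dots,W_j$ be a tree levelling in $G$ with $1\le j\le t$. Let $Y\subseteq W_j$, and suppose that some $y_0\in Y$ is within distance $t$ of every vertex of $Y$ in $G[Y]$. Then there is $Z\subseteq Y$ with*
$$|Z|\ge\frac{|Y|}{(2t+1)r^t}$$
*such that any two adjacent vertices of $Z$ have the same parent.*

**Proof:** If $j=1$, take $Z=Y$. Assume $j\ge2$, and let $P\subseteq W_{j-1}$ be the set of parents of vertices of $Y$.

For each $a\in P$, fix a path $Q_a$ of length at most $t$ in $G[Y]$ from $y_0$ to a child of $a$. Draw an arc from $a$ to each $a'\ne a$ that has a child on $Q_a$. Every out-degree is at most $t$. Thus every subgraph of the underlying graph has a vertex of degree at most $2t$, and the graph is $(2t+1)$-colorable.

Choose a color class $P'$ with at least $|Y|/(2t+1)$ children in $Y$. Then
$$\text{for distinct }a,a'\in P',\text{ the vertex }a'\text{ has no neighbor on }Q_a.\tag{1}$$
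Let $U$ be the set of ancestors of vertices of $P'$.

We claim that, for every $w\in U$, the children of $w$ that lie in $U$ contain no induced path on four vertices. Suppose that $u_1u_2u_3u_4$ is such a path. It lies in some $W_i$ with $1\le i\le j-1$. Choose descendants $a,a'\in P'$ of $u_1,u_4$, respectively. Walk down from $u_1$ to $a$, along $Q_a$ to $y_0$, along $Q_{a'}$ to $a'$, and up to $u_4$. This walk has length at most $2(j-i)+2t\le4t-2$.

Every vertex $x\ne u_1,u_4$ of the walk lies in a level of index greater than $i$, so it is not adjacent to $w$. It can be adjacent to $u_2$ or $u_3$ only if it lies in $W_{i+1}$ and has one of them as its parent. If $i<j-1$, the vertices of the walk in $W_{i+1}$ have parent $u_1$ or $u_4$. If $i=j-1$, then $u_1,\dots,u_4\in P'$ and (1) applies. So $x$ is adjacent to none of $w,u_2,u_3$.

Let $R$ be a shortest $u_1$–$u_4$ path in the subgraph induced by the vertices of the walk. Its length $\ell$ satisfies $2\le\ell\le4t-2$. Adding $w$ to $R$ gives a hole of length $\ell+2$. Adding $u_2,u_3$ instead gives a hole of length $\ell+3$. One of these is an odd hole of length at most $4t+1$. This contradiction proves the claim.

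A graph with no induced path on four vertices is perfect [19]. We can therefore color $U-W_0$ with $r$ colors so that adjacent vertices with a common parent get different colors. Give each $a\in P'$ the sequence of colors of its ancestors in $W_1,\dots,W_{j-1}$. There are at most $r^t$ sequences. Choose the sequence whose vertices have the most children in $Y$, and let $Z$ be the set of these children. Then $Z$ has the required size.

Suppose that adjacent vertices $z,z'\in Z$ have different parents. Let $z_i,z_i'$ be their ancestors in $W_i$, and let $k\le j-2$ be the largest index with $z_k=z_k'$. The vertices $z_{k+1}$ and $z_{k+1}'$ have the same parent and the same color, so they are nonadjacent. Let $i\ge k+2$ be the least index for which $z_i$ and $z_i'$ are adjacent. Since parents are unique,
$$z_k,\ z_{k+1},\dots,z_i,\ z_i',\dots,z_{k+1}'$$
is an induced cycle. Its length $2(i-k)+1$ lies between $5$ and $2t+1$, a contradiction. □

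**Proof of Theorem 2:** We show by induction on $k\le r$ that every nonempty induced subgraph $H$ with $\omega(H)\le k$ satisfies
$$\frac{|H|}{\alpha(H)}\le\Lambda^{k-1}|H|^{2/t}D(H)^{1/t}.\tag{2}$$
The theorem follows because $D(G)\le q$. The case $k=1$ is clear, so let $k\ge2$ and $h=|H|$.

We verify the hypothesis of Lemma 3 with $\lambda$ equal to the right side of (2). Let $H'$ be a nonempty induced subgraph of $H$. If it has no edge, a single vertex serves as $I$. Otherwise put $D=D(H')$, and take a ball $B$ in $H'$ as in Lemma 4. Some level $L_j$ of $B$ with $1\le j\le t$ has at least $|B|/(t+1)$ vertices. Lemma 5 gives a tree levelling in $H'$ whose last level $X$ satisfies
$$|\Gamma_{H'}[X]|\le|\Gamma_{H'}[B]|\le(t+1)u^t(h/D)^{1/t}|X|.\tag{3}$$

We next bound $\alpha(G[X])$. Let $F$ be a nonempty induced subgraph of $G[X]$, and put $D'=D(F)$. Lemma 4 gives a ball $Y$ in $F$, of radius at most $t$, with $|\Gamma_F[Y]|\le(h/D')^{1/t}|Y|$. Take $Z\subseteq Y$ from Lemma 6.

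The vertices of each component $C$ of $G[Z]$ have a common parent in $H'$. Hence $\omega(C)\le k-1$ and $|C|\le D$. Also $D(C)\le D'$. By induction on the components, $Z$ contains a stable set $J$ with $|Z|\le\Lambda^{k-2}D^{2/t}(D')^{1/t}|J|$. Therefore
$$|\Gamma_F[J]|\le\mu|J|,\qquad\text{where }\mu=(2t+1)r^t\Lambda^{k-2}h^{1/t}D^{2/t}.$$

The number $\mu$ does not depend on $F$. By Lemma 3, $X$ contains a stable set $I$ with $|X|\le\mu|I|$. Substituting in (3), we obtain
$$|\Gamma_{H'}[I]|\le\Lambda^{k-1}h^{2/t}D^{1/t}|I|\le\lambda|I|.$$
A second application of Lemma 3 proves (2). □

## 5 Duality Properties for Approximately Balanced Games

We return to the notation $K,\nu,G_s,c_k$ of Section 3. We need two estimates of $c_3$. They are related to Erdős's problem on the number of cliques in graphs with bounded stability number; see [5].

**Lemma 7** *If $\nu$ exceeds an absolute constant, then $c_3\ge\ln^2\nu/(2500\,\nu^3)$.*

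**Proof:** Suppose not. Lemma 2 gives $c_2\le\ln\nu/(50\nu)$. Let $s=\lfloor\nu^{5/4}\rfloor$. By Markov's inequality, some outcome $G_s$ has at most $3s^2c_2/2$ edges and at most $s^3c_3/2$ triangles. The latter number is at most $s/2$ for large $\nu$.

Delete a vertex from each triangle. This leaves a triangle-free graph on at least $s/2$ vertices with average degree at most
$$6sc_2\le d:=\frac{3s\ln\nu}{25\nu}.$$
By Shearer's theorem [20], a triangle-free graph of average degree at most $d$, where $d\ge3$, has a stable set containing at least a $(\ln d-1)/d$ fraction of its vertices. For large $\nu$ we have $\ln d-1\ge\frac14\ln\nu$. Hence
$$\nu\ge\frac s2\cdot\frac{\ln\nu}{4d}=\frac{25}{24}\nu,$$
a contradiction. □

**Lemma 8** *If the row graph has no hole of length five, then $c_3\ge10^{-4}\nu^{-8/3}$.*

**Proof:** Suppose not. Lemma 2 gives $c_2\le10^{-2}\nu^{-5/6}$. Put $s=\lceil12\nu^{3/2}\rceil$, $a=\nu^{2/3}$ and $b=\nu^{1/3}/4$. A vertex of $G_s$ has expected degree at most $sc_2\le a/4$. The expected number of triangles through it is at most $s^2c_3/2\le b/4$. By Markov's inequality, some outcome has an induced subgraph $H$ with $|H|\ge s/2$ in which every vertex has degree at most $a$ and lies in at most $b$ triangles.

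We apply Lemma 3 to $H$ with $\lambda=5\sqrt\nu$. Let $v$ be a vertex of an induced subgraph $H'$, and let $L_1,L_2$ be its first two distance levels in $H'$. If $|L_1|+1\le\lambda$, take $I=\{v\}$. Otherwise let $I$ be the set of isolated vertices of $H'[L_1]$. Then $|L_1-I|\le2b$, so $|I|\ge3\sqrt\nu$.

Remove from $L_2$ the neighbors of $L_1-I$ and the vertices lying in a triangle with a vertex of $L_1$. At most $4ab$ vertices are removed. The rest of $L_2$ is stable. Indeed, an edge $ww'$ there, with neighbors $x,x'\in I$ of $w,w'$, would give the hole $v\,x\,w\,w'\,x'$. Hence
$$|\Gamma_{H'}[I]|\le1+a+4ab+\nu\le4\nu\le\lambda|I|.$$
Lemma 3 now gives $\nu\ge s/(2\lambda)\ge6\nu/5$, a contradiction. □

**Theorem 3** *Let $A$ have at most $n$ columns, where $n\ge2$, and let $\emptyset\ne T\subseteq M$. Then $\tau^*(T)/\nu(T)$ is at most*

1. *$\sqrt n$ in all cases;*
2. *$O(n^{1/3}/\log^{2/3}n)$ if $\mathrm{cov}(A)<4/3$;*
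3. *$O(n^{7/22})$ if $\mathrm{cov}(A)<6/5$;*
4. *$n^{3/t+o(1)}$ if $\mathrm{cov}(A)<1+1/(4t+1)$ for a fixed integer $t\ge1$.*

**Proof:** Part 1 is the bound of [1]. It follows from $1/\nu\le c_2\le nK^{-2}$. In the other parts $A$ is Helly by Lemma 1, so Lemma 2 gives
$$K^3\le n/c_3\qquad\text{and}\qquad K/\nu\le n^{1/4}\nu^{1/2}.\tag{4}$$

For part 2, if $\nu\le n^{1/10}$, the second inequality gives $K/\nu\le n^{3/10}$. Otherwise, for large $n$, the first inequality and Lemma 7 give $K/\nu\le(2500n/\ln^2\nu)^{1/3}$, which is of the required order.

For part 3, the row graph has no hole of length five by Lemma 1. If $\nu\le n^{3/22}$, use the second inequality in (4). Otherwise the first inequality and Lemma 8 give $K/\nu=O(n^{1/3}\nu^{-1/9})=O(n^{7/22})$.

For part 4, fix an integer $r\ge1$ and put $s=\lfloor Kn^{-1/(r+1)}\rfloor\le n$. If $s=0$, then $K/\nu<n^{1/(r+1)}$. Otherwise the expected number of cliques of size $r+1$ in $G_s$ is at most
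$$\frac{s^{r+1}}{(r+1)!}\,nK^{-(r+1)}<1 .$$
So some outcome has $\omega(G_s)\le r$. By Lemma 1 it has no odd hole of length at most $4t+1$. Theorem 2 gives $\nu\ge s\,n^{-3/t}\Lambda^{-(r-1)}$, with $\Lambda$ evaluated at $q=n$. In both cases,
$$K/\nu\le2\,n^{3/t+1/(r+1)}\Lambda^{r-1}.$$
For fixed $r$ and $t$, the last factor is polylogarithmic in $n$. Since $r$ is arbitrary, part 4 follows. □

**Proof of the upper bounds in Theorem 1:** Only the bound $n^{14\varepsilon}$ remains. If $\varepsilon>1/41$, then $14\varepsilon>1/3$, and part 3 of Theorem 3 suffices. Otherwise let $t$ be the largest integer with $4t+1<1/\varepsilon$. Then $t\ge(1-5\varepsilon)/(4\varepsilon)$, and part 4 applies with
$$\frac3t\le\frac{12\varepsilon}{1-5\varepsilon}<14\varepsilon.\qquad\square$$

Nothing comparable holds for the implication from packing to covering. The familiar example of a complete uniform hypergraph shows this.

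**Theorem 4** *For every fixed $\varepsilon>0$ and infinitely many $n$, there is a matrix with $n$ columns such that $\mathrm{pack}(A)\le1+\varepsilon$ and $\tau(M)/\tau^*(M)=\Omega(n)$.*

**Proof:** Fix an integer $k\ge\max\{3,1+1/\varepsilon\}$ and let $n=ks$. Take as the sets $S_i$ all subsets of $N$ of size $n-s$. The constant vector $1/(n-s)$ is a fractional cover. Hence $\tau^*(T)\le k/(k-1)\le1+\varepsilon$ for every $T$, and $\mathrm{pack}(A)\le1+\varepsilon$. Any $s$ columns miss some row, so $\tau(M)>n/k$. □

Since $\tau(M)\le n$ and $\tau^*(M)\ge1$, this is the largest order possible for any matrix.

## 6 Edge Cover and Independent Set Games on Graphs

For a graph $G=(V,E)$ without isolated vertices, let $A_G$ be the incidence matrix with rows $V$ and columns $E$. This is the transpose of the matrix in [7, Section 5]. Its covering game is the edge cover game, and its packing game is the independent set game. The first inequality below is essentially known from work on approximate cores of edge cover games [14]. We include a proof.

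**Lemma 9** *If $G$ has no odd cycle shorter than $\ell$, then $\mathrm{cov}(A_G)\le1+1/\ell$. For every $G$, $\mathrm{pack}(A_G)\ge|V|/(2\alpha(G))$.*

**Proof:** The constant vector $1/2$ is a fractional packing and $\nu(V)=\alpha(G)$. This proves the second statement.

For the first, fix $T\subseteq V$. In the bipartite double cover of $G$, the two copies of $T$ have a fractional edge cover of value $2\tau^*(T)$. By total unimodularity they have an integral one of at most that size. Projecting it to $G$ gives a multiset $C$ of at most $2\tau^*(T)$ edges, with at least two members at each vertex of $T$.

At each $v\in T$, choose two members of $C$ incident with $v$ and join them by a *link*. The links form a loopless multigraph on $C$ of maximum degree at most two. A cycle of $L\ge3$ links corresponds to a cycle of length $L$ in $G$.

A path or even cycle of links has a vertex cover using at most half of its vertices. An odd cycle of $L$ links has one of size $(L+1)/2\le(1+1/\ell)L/2$. A vertex cover of the links is a set of edges of $G$ covering $T$. Thus $\tau(T)\le(1+1/\ell)|C|/2\le(1+1/\ell)\tau^*(T)$. □

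The graphs in the next lemma go back to Spencer [21]. Since we need to control the number of edges, we derive them by the edge deletion method of Krivelevich [12].

**Lemma 10** *Fix $k\ge3$. For all large $n$ there is a graph $G=(V,E)$ with no isolated vertex, no cycle of length at most $k$, at most $n$ edges, and $|V|/\alpha(G)=\Omega(n^{1/k}/\log n)$.*

**Proof:** For large $q$, put
$$d=\Bigl(\frac{q}{20k^2}\Bigr)^{1/(k-1)},\qquad p=\frac dq,\qquad s=\Bigl\lceil\frac{20k\ln q}{p}\Bigr\rceil,\qquad \mu=p\binom s2 .$$
Then $s\le q/2$ and $\mu\ge9ks\ln q$. Take the random graph on $q$ vertices with edge probability $p$, and fix a set $S$ of $s$ vertices. By the Chernoff bound [2], $S$ spans fewer than $\mu/2$ edges with probability at most $e^{-\mu/8}$.

Call a cycle *short* if its length is at most $k$. The expected number of short cycles with an edge inside $S$ is at most
$$\mu\sum_{i=3}^kq^{i-2}p^{i-1}\le\frac{\mu kd^{k-1}}{q}=\frac{\mu}{20k}.$$
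Edge-disjoint cycles occur independently. So, with $h=\lceil\mu/(2k)\rceil$, the probability that $h$ pairwise edge-disjoint cycles of this kind occur is at most
$$\frac{(\mu/(20k))^h}{h!}\le\Bigl(\frac e{10}\Bigr)^h\le e^{-\mu/(2k)}.$$

We have $q^s(e^{-\mu/8}+e^{-\mu/(2k)})=o(1)$. Also, there are at most $qd$ edges with probability at least $1/2$. Fix a graph with at most $qd$ edges in which neither bad event occurs for any $S$.

Delete all edges of a maximal family of edge-disjoint short cycles. No short cycle remains. Each $S$ loses at most $k(h-1)<\mu/2$ edges, so the resulting graph has stability number less than $s$. After deleting its isolated vertices, at least $q/2$ vertices remain. Hence $|V|/\alpha\ge q/(2s)=\Omega(d/\log q)$. Finally $qd=\Theta(d^k)$, and we take the largest $q$ with $qd\le n$. □

**Proof of the lower bounds in Theorem 1:** We apply Lemma 9 in three cases.

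Case-1: $\rho\ge4/3$. Take $\ell=3$ and the largest complete graph $K_q$ with at most $n$ edges. Then $\mathrm{pack}(A_G)\ge q/2=\Omega(\sqrt n)$.

Case-2: $6/5\le\rho<4/3$. Take $\ell=5$. Kim [11] proved that for all large $q$ there is a triangle-free graph on $q$ vertices with $\alpha=O(\sqrt{q\log q})$. Its neighborhoods are stable, so it has $O(q^{3/2}\log^{1/2}q)$ edges. It has at most $\alpha$ isolated vertices, which we delete. We may thus take $q=\Theta(n^{2/3}/\log^{1/3}n)$, and
$$\mathrm{pack}(A_G)=\Omega\bigl(\sqrt{q/\log q}\bigr)=\Omega\bigl(n^{1/3}/\log^{2/3}n\bigr).$$

Case-3: $\rho=1+\varepsilon<6/5$. Let $\ell$ be the least odd integer with $\ell\ge1/\varepsilon$, and use Lemma 10 with $k=\ell-2$. The graph has no odd cycle shorter than $\ell$, so $\mathrm{cov}(A_G)\le1+\varepsilon$. Since $1/k>\varepsilon$, we get $\mathrm{pack}(A_G)\ge n^\varepsilon$ for large $n$. □

In all three cases the loss occurs in the packing game itself. The lower bounds therefore persist if nothing is required of its proper subgames.

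The value $4/3$ is also the threshold for bounds that do not involve $n$.

**Corollary 1** *There is a function $f$ such that $\tau(M)\le f(\nu(M))$ whenever $\mathrm{cov}(A)<4/3$. No such function exists for $\mathrm{cov}(A)\le4/3$.*

**Proof:** The complete graphs of Case-1 give the second statement. For the first, $A$ is Helly by Lemma 1. Thus $\tau(M)$ and $\nu(M)$ are the chromatic and clique numbers of the complement of the row graph.

Suppose that this complement has a hole on a set $T$ of $2k+1\ge9$ rows. Then $\tau(T)\ge3$. Each of the $2k+1$ maximum stable sets of the hole is covered by a column. Weight $1/k$ on these columns gives $\tau^*(T)\le(2k+1)/k\le9/4$, contradicting $\mathrm{cov}(A)<4/3$.

Chudnovsky, Scott, Seymour and Spirkl [4] proved that graphs with no odd hole of length at least nine have chromatic number bounded by a function of their clique number. This gives $f$. □

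## 7 Conclusion

The asymmetry found in [7] becomes sharper for approximate cores. An error $\varepsilon$ in the packing hypothesis permits a covering gap of the largest possible order. A small error $\varepsilon$ in the covering hypothesis permits a packing gap of $n^{\Theta(\varepsilon)}$ and no more.

Several questions remain. As $\varepsilon\to0$, our bounds place the exponent between $\varepsilon$ and $(12+o(1))\varepsilon$. What is the right constant? Incidence matrices of graphs are extremal up to a constant factor for $\rho\ge6/5$. Is this so for every $\rho>1$? Finally, can the function $f$ in Corollary 1 be chosen to be a polynomial?
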